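\documentclass[11pt]{article}
\usepackage{amsthm,amsfonts,amssymb,amsmath}
\usepackage[a4paper,total={6in,8in}]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fm}{\mathfrak{m}}
\DeclareMathOperator{\conv}{Conv}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}

\title{Positivity sets of hinge functions beyond planar cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sets on which a ReLU network with one hidden layer is positive. Schicho, Tewari and Warren characterised the planar cones of this kind. We give a decidable characterisation for all cones in $\R^3$ and for all polytopal subsets of the plane, bounded or not. It involves non-local moment identities. For cones in $\R^3$ bounded by planes in general position, it reduces to the existence of a single linear form. In every dimension, we show that it suffices to obtain the right signs on the bounding hyperplanes and near their generic points, and that every open convex polyhedron occurs.
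\end{abstract}

\section{Introduction}

A \textit{hinge function} on $\R^d$ is a finite sum
\begin{equation}\label{eq:hinge}
h=\ell_0+\sum_{i\ge1} c_i|\ell_i|,
\end{equation}
with real numbers $c_i$ and affine linear functions $\ell_i$. These are the functions computed by ReLU networks with one hidden layer. Used as a classifier, such a network accepts the set $\{h>0\}$, which is called a \textit{positivity set}. The problem is to determine which sets are positivity sets.

Schicho, Tewari and Warren \cite{STW} solved this problem for cones in the plane. For a cone $C$ they put
$$R_C=\{p\in C:-p\notin C\},\qquad G_C=\{p\in\partial C:-p\in\partial C\},$$
and they proved that a polytopal cone $C\subseteq\R^2$ is a positivity set exactly when the span of $G_C$ misses the convex hull of $R_C$:
\begin{equation}\label{eq:STW}
\langle G_C\rangle\cap\conv(R_C)=\emptyset .
\end{equation}
In $\R^d$ they showed that \eqref{eq:STW} is necessary for the local cone at every point of a positivity set, and they left the general characterisation open. Liu and Yang \cite[Example 2.2]{LY} have since given two unbounded sets in $\R^3$ at positive distance which no hinge function separates. For threshold units in place of ReLU units the question is older, and Brightwell, Kenyon and Paugam-Moisy \cite{BKP} found a non-local obstruction in that setting.

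Our main result is a complete and decidable characterisation for cones in $\R^3$, and for arbitrary polytopal sets in $\R^2$. Local conditions do not give the answer: we exhibit a cone in $\R^3$ and an unbounded planar set which satisfy \eqref{eq:STW} at every point and are not positivity sets. One step of the proof works in every dimension, and reduces the problem to the hyperplanes bounding the set. For cones in dimension four or more we do not obtain an effective criterion.

Two classical ideas are used. Our moment identities are the Helgason--Ludwig conditions for the Radon transform \cite{Hel}, whose relation to ReLU networks is developed in \cite{OWSS}. The alternating sums with which we make a hinge function vanish on several hyperplanes are the switching components of discrete tomography \cite{HT}.

\section{Preliminaries}

\subsection{Statement of main results}

As in \cite{STW}, a \textit{polytopal set} is a finite union of open, possibly unbounded, convex polyhedra. It is a \textit{polytopal cone} if it is invariant under positive scaling. `Homogeneous' means positively homogeneous of degree one, unless another degree is given. A homogeneous hinge function is a sum \eqref{eq:hinge} in which all $\ell_i$ are linear forms.

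Fix a set $\A$ of $n\geq1$ hyperplanes through the origin of $\R^d$, called \textit{walls}, and let $U$ be their union. For a hyperplane $H$ through the origin, $\lambda_H$ is a linear form of norm one with kernel $H$. The \textit{cells} are the non-empty sets obtained by prescribing $\sgn\lambda_H\in\{-1,0,1\}$ for every wall, and the open cells are the \textit{chambers}. A \textit{pattern} is a pair $(C,D)$ of disjoint unions of cells. A function is \textit{correct} on a set $S$ if it is positive on $S\cap C$ and non-positive on $S\cap D$. The pattern is \textit{realisable} if some homogeneous hinge function is correct on $\R^d$.

Patterns cover both of our problems. A polytopal cone $C\ne\R^d$ is a positivity set if and only if $(C,\R^d\setminus C)$ is realisable, as one sees by passing to the germ of $h$ at the origin. A polytopal set $P\subseteq\R^{d-1}$ is a positivity set if and only if the cones over $P\times\{1\}$ and $(\R^{d-1}\setminus P)\times\{1\}$ form a realisable pattern, as one sees by homogenising \eqref{eq:hinge}.

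Now let $d=3$. By adding walls, we may assume that no line lies in all of them. Cells of dimension one and two are \textit{vertices} and \textit{edges}, and we represent a vertex by any of its points. A \textit{subdivision} is a finite, centrally symmetric set of rays in $U$, called \textit{nodes}, which includes the vertices. The nodes cut the walls into relatively open sectors, called \textit{arcs}. Let $u:U\to\R$ be continuous, homogeneous and piecewise linear. For a vertex $p$, and a non-zero $v\perp p$ in a wall through $p$, define
$$M_{p,k}u(v)=\int_\R t^k\,\frac{d^2}{dt^2}u(v+tp)\,dt .$$
This is a finite sum over the breakpoints $t$, each contributing $t^k$ times its change of slope.

A \textit{wall model} for $(C,D)$ consists of a subdivision, a linear form $e_\gamma$ on $\R^3$ for each arc $\gamma$, and a number $c_H$ for each wall $H$, subject to four conditions.
\begin{description}
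\item[(a) Continuity.] The restrictions $e_\gamma|_\gamma$ extend to a continuous function $u$ on $U$.
\item[(b) Balance.] There are linear forms $e_0$, and $e_p$ for each vertex $p$, such that $e_\gamma+e_{-\gamma}=2e_0$ for every arc, and $e_\gamma+e_{\gamma'}=2e_p$ whenever $\gamma,\gamma'$ are the two arcs of a wall which end at $p$.
\item[(c) Moments.] If a vertex $p$ lies on $m$ walls and $2\le k\le m-2$, then $M_{p,k}u$ is the restriction of a homogeneous polynomial of degree $k$ on $p^\perp$.
\item[(d) Signs.] The function $u$ is correct on $U$. For each arc $\gamma\subseteq H$, the function $e_\gamma+c_H|\lambda_H|$ is correct on a neighbourhood of $\gamma$.
\end{description}
For a given subdivision, these are finitely many linear conditions on the $e_\gamma$ and $c_H$. The following is our main result.

\begin{theorem}\label{thm:main}
A pattern in $\R^3$ is realisable if and only if it has a wall model, and the model can then be chosen with $O(n^3)$ nodes. In particular, for polytopal cones in $\R^3$ and polytopal sets in $\R^2$ given by real algebraic data, being a positivity set is decidable.
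\end{theorem}

In general position the conditions can be solved explicitly.

\begin{theorem}\label{thm:generic}
Let $C\subseteq\R^3$ be a polytopal cone which is the interior of its closure. Suppose that $\partial C$ is covered by finitely many planes through the origin, no three of which share a line. Then $C$ is a positivity set if and only if some linear form vanishes on $G_C$ and is positive on $R_C$.
\end{theorem}

Our third result holds in every dimension. It says that no obstruction arises inside the chambers.

\begin{theorem}\label{thm:walls}
A pattern in $\R^d$ is realisable if and only if some homogeneous hinge function $g$ is correct on $U$ and on a neighbourhood of a dense subset of $U$. The realising function can be chosen to agree with $g$ on $U$.
\end{theorem}

\subsection{Symmetric gradients and moments}

Write a homogeneous hinge function as in \eqref{eq:hinge}, with the $\ell_i$, $i\ge1$, non-zero and pairwise non-proportional. Their kernels are its \textit{breaks}, and $\ell_0$ is its odd part. Its \textit{symmetric gradient} at $x$ is the linear form $e^h_x=\ell_0+\sum_i c_i\sgn(\ell_i(x))\ell_i$. Near $x$ we have
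\begin{equation}\label{eq:local}
h=e_x^h+\sum_{\ell_i(x)=0}c_i|\ell_i|,
\end{equation}
and for all small $v$ we have
\begin{equation}\label{eq:balance}
e^h_{x+v}+e^h_{x-v}=2e^h_x .
\end{equation}
The latter identity is essentially \cite[Lemma 1]{STW}. We also use \cite[Lemma 2]{STW}: on a plane, every even, continuous, homogeneous, piecewise linear function is a linear combination of absolute values of linear forms. Finally, directly from the definition,
\begin{equation}\label{eq:moment}
M_{p,k}|\ell|(v)=2|\ell(p)|\Bigl(-\frac{\ell(v)}{\ell(p)}\Bigr)^k,
\end{equation}
where the right side is read as zero if $\ell(p)=0$.

These formulas give one direction of Theorem \ref{thm:main}. Suppose that $h$ realises a pattern in $\R^3$. Take as nodes the rays in which a wall meets a wall or break different from itself. Let $e_\gamma$ be the symmetric gradient on $\gamma$, and let $c_H$ be the coefficient of $|\lambda_H|$ in $h$. Then $u=h|_U$, and (b), (c), (d) follow from \eqref{eq:balance}, \eqref{eq:moment}, \eqref{eq:local} respectively.

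\subsection{Hinge functions from trigonometric polynomials}

Whenever the integral converges, put
$$\mathcal I[T](x)=\frac1\pi\int_0^\infty\bigl(T(tx)+T(-tx)\bigr)\frac{dt}{t^2}.$$
Since $\int_0^\infty(1-\cos at)t^{-2}\,dt=\pi|a|/2$, for linear forms $\ell_j$ we have
\begin{equation}\label{eq:transform}
\mathcal I\Bigl[\sum_j a_j\exp(i\ell_j)\Bigr]=-\sum_j a_j|\ell_j|\qquad\text{if }\sum_j a_j=0 .
\end{equation}
The advantage of trigonometric polynomials is that they can be multiplied.

\section{Examples}

A triangle is realised in \cite{STW} by solving a linear system. Our first example treats all convex polyhedra at once.

\begin{example}\label{ex:convex}
\textit{Every open convex polyhedron $P=\{\ell_1>0,\dots,\ell_n>0\}\subseteq\R^d$ is a positivity set.} Expanding the product shows that
$$b(x)=\frac2\pi\int_0^\infty\prod_{i=1}^n\bigl(1-\cos(t\ell_i(x))\bigr)\frac{dt}{t^2}
=-\sum_{\epsilon\in\{-1,0,1\}^n}\Bigl(-\frac12\Bigr)^{\sum_i|\epsilon_i|}\Bigl|\sum_i\epsilon_i\ell_i(x)\Bigr|$$
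is a hinge function. It is positive where no $\ell_i$ vanishes, and $0\le b\le2^{n-1}|\ell_i|$ for each $i$. Hence $P$ is the positivity set of $b-2^n\sum_i\max(-\ell_i,0)$.
\end{example}

The second example shows the effect of the moment identities.

\begin{example}
Consider the cone
$$C=\{xy(x^2-y^2)>0\}\cup\{|x|>|z|,\ |y|>|z|\}\subseteq\R^3 .$$
Its local cones on the $z$-axis, including the origin, are centrally symmetric. Elsewhere on the $x$- and $y$-axes they are congruent to $\{y>0\}\cup\{|y|>|z|\}$, for which $G=\{y=0\}$ and $R\subseteq\{y>0\}$. At the remaining boundary points they are half-spaces or complements of closed convex wedges. So \eqref{eq:STW} holds at every point of $\R^3$, and therefore also at every point for the planar section $P=C\cap\{z=1\}$.

Suppose that a homogeneous $h$ has positivity set $C$. Then $h(1,0,t)=h(0,1,t)=0$ for all $t$, while $h(1,\pm1,t)$ is positive for $0<|t|<1$ and zero for $|t|\ge1$. Let $p=(0,0,1)$. By \eqref{eq:moment}, $Q=M_{p,2}h$ is a quadratic form. In our four directions, integration by parts gives $Q(v)=2\int h(v+tp)\,dt$. Thus
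$$0<Q(1,1)+Q(1,-1)=2Q(1,0)+2Q(0,1)=0,$$
so $C$ is not a positivity set.

Neither is $P$. The homogenisation $h$ of a hinge function for $P$ vanishes on the $x$- and $y$-axes, so its odd part is $az$ for some $a$. The function $h+a(|z|-z)$ is even and equals $h$ for $z\geq0$, and it leads to the same contradiction.
\end{example}

\section{Reduction to the walls}

In this section we prove Theorem \ref{thm:walls}. We first construct cut-off functions which are compatible with exact vanishing on $U$.

Let $\K$ be the vector space of homogeneous functions $k$ for which there are homogeneous hinge functions $k'$, vanishing on $U$, such that $k-k'$ has arbitrarily small Lipschitz constant. Such a $k$ vanishes on $U$, and if the Lipschitz constant is $\varepsilon$, then $|k-k'|\le\varepsilon\dist(\cdot,U)$.

Fix a finite set $\B\supseteq\A$ of hyperplanes through the origin. Choose $\eta\in C_c^\infty((0,1))$ with $\int\eta(t)\,dt/t=\pi/2$, and an even $\beta\in C_c^\infty(\R)$ equal to $1$ near $0$. For a proper subspace $L$ and $x\notin L$, put
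\begin{equation}\label{eq:chi}
\chi_L(x)=\frac2\pi\int_0^\infty\eta\bigl(t\dist(x,L)\bigr)\prod_{H\in\B,\ H\not\supseteq L}\bigl(1-\beta(t\lambda_H(x))\bigr)\frac{dt}t .
\end{equation}
This function is smooth, even and homogeneous of degree zero. Only values of $t$ comparable to $1/\dist(x,L)$ contribute, which gives two further properties.
\begin{enumerate}
\item[(i)] If $p\notin L$ lies on some $H\in\B$ with $H\not\supseteq L$, then $\chi_L=0$ near $p$.
\item[(ii)] Near a point $p\in L$, the factors with $p\notin H$ may be omitted from \eqref{eq:chi}. If no factors remain, then $\chi_L=1$ near $p$.
\end{enumerate}

\begin{lemma}\label{lem:cutoff}
Let $\kappa$ be an even homogeneous function on $\R^d/L$ of the form $\psi\prod_{H\in\A,\,H\supseteq L}\lambda_H$, with $\psi$ smooth away from the origin. Then $\kappa\chi_L$, extended by zero on $L$, belongs to $\K$.
\end{lemma}

\begin{proof}
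For $H\supseteq L$ we have $|\lambda_H|<1$ on the support of $\eta(\dist(\cdot,L))$, and $\lambda_H/\sin\lambda_H$ is smooth there. So there is $\Psi\in C_c^\infty(\R^d/L)$ with $\kappa\,\eta(\dist(\cdot,L))=\Psi\prod_{H\in\A,\,H\supseteq L}\sin\lambda_H$. Then $\kappa\chi_L=\mathcal I[\Theta]$, where
$$\Theta=\Psi\prod_{H\in\A,\ H\supseteq L}\sin\lambda_H\prod_{H\in\B,\ H\not\supseteq L}\bigl(1-\beta(\lambda_H)\bigr).$$
Fourier inversion for $\Psi$ and $\beta$, together with $\beta(0)=1$, gives $\Theta=\int T_z\,\rho(z)\,dz$. Here $\rho$ is a Schwartz function of $z=(\xi,(\tau_H))$, the variable $\xi$ runs over the linear forms on $\R^d/L$, and
$$T_z=\exp(i\xi)\prod_{H\in\A,\ H\supseteq L}\sin\lambda_H\prod_{H\in\B,\ H\not\supseteq L}\bigl(1-\exp(i\tau_H\lambda_H)\bigr).$$
Each $T_z$ vanishes on $U$. By \eqref{eq:transform}, $\mathcal I[T_z]=-\sum_j a_j|\ell_{j,z}|$, with complex constants $a_j$ and linear forms $\ell_{j,z}$ depending affinely on $z$. This function also vanishes on $U$, and Fubini's theorem gives $\kappa\chi_L=\int\mathcal I[T_z]\rho(z)\,dz$.

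Replace the integral by a Riemann sum over a large cube, and let $\omega$ be the difference between $\rho\,dz$ and the corresponding discrete measure. Integrating along segments shows that the error has Lipschitz constant at most
$$\sum_j|a_j|\sup_{x}\Bigl\|\int\sgn(\ell_{j,z}(x))\,\ell_{j,z}\,d\omega(z)\Bigr\| .$$
For each $x$, the sign is constant in $z$ or constant on each side of a hyperplane. The grid cells of the cube which meet a hyperplane have total volume tending to zero with the mesh, uniformly in the hyperplane. So the bound is arbitrarily small if we take first a large cube and then a fine mesh. The real part of the Riemann sum is the required hinge function.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:walls}]
Only sufficiency needs proof. Put $\sigma=1$ on the chambers in $C$ and $\sigma=-1$ on those in $D$, and call these chambers \textit{constrained}. A function $f$ is \textit{good at $p$} if, for some $\delta>0$, we have $\sigma f\ge\delta\dist(\cdot,U)$ on the constrained chambers near $p$. It suffices to find $k\in\K$ such that $g+k$ is good at the origin. The inequality then holds on all constrained chambers by homogeneity, and replacing $k$ by a close hinge function $k'$ which vanishes on $U$ finishes the proof.

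By hypothesis and continuity, $\sigma g\ge0$ on the boundary of each constrained chamber. Let $b$ be the function of Example \ref{ex:convex} for the forms $\lambda_H$, $H\in\A$. Let $\B$ consist of the walls and the breaks of $g$ and $b$. A \textit{flat} is an intersection of members of $\B$ which is contained in $U$. For a flat $L$, let $L^\circ$ consist of the points of $L$ which lie on no $H\in\B$ with $H\not\supseteq L$. The sets $L^\circ$ partition $U$.

Let $H$ be a wall, and consider a component of $H^\circ$ with a constrained chamber on one side. On this component $g$ is linear, so either $\sigma g>0$ throughout or $g$ vanishes. In the second case, the derivative of $g$ into the chamber is positive if $\sigma=1$ and non-positive if $\sigma=-1$, while that of $b$ is positive. After replacing $g$ by $g-\varepsilon b$ for a small $\varepsilon>0$, we may therefore assume that $g$ is good on $H^\circ$ for every wall $H$.

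We treat the remaining flats $L$ in order of decreasing dimension. Let $U_L\subseteq\R^d/L$ be the union of the walls containing $L$. At the step for $L$ we add a function $\kappa_L\chi_L$, where $\kappa_L$ is even and homogeneous on $\R^d/L$, smooth away from the origin, and zero near $U_L\setminus\{0\}$. This function lies in $\K$ by Lemma \ref{lem:cutoff}, and equals $\kappa_L$ near $L^\circ$ by (ii). It vanishes near every point of $U\setminus L$, either by (i) or because $\kappa_L$ does. Hence goodness on the earlier sets $L'^\circ$ is preserved. It remains to choose $\kappa_L$ so as to obtain goodness on $L^\circ$.

Let $f$ be the function obtained before this step, and let $p\in L^\circ$. An earlier correction $\kappa_{L'}\chi_{L'}$ vanishes near $p$ unless $L'\supsetneq L$. If $L'\supsetneq L$, then by (ii) it coincides near $p$ with an even homogeneous function on $\R^d/L$ which does not depend on $p$. By \eqref{eq:local}, it follows that
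$$f=e^g_p+s\quad\text{near }p,$$
where $s$ is continuous, even and homogeneous on $\R^d/L$, and is independent of $p\in L^\circ$.

There is nothing to arrange at $p$ unless $g(p)=0$ and $p$ is adjacent to a constrained chamber. In that case $e^g_p$ does not change sign on $L$ near $p$, so it vanishes on $L$. We are left with finitely many requirements of the form
\begin{equation}\label{eq:need}
\sigma(e^g_p+s+\kappa_L)\ge\delta\dist(\cdot,U_L)\quad\text{on }Q,
\end{equation}
where $Q$ is a component of the complement of $U_L$. If $v$ represents a point of $U_L\setminus\{0\}$ and $t>0$ is small, then $p+tv$ lies in $L'^\circ$ for a flat $L'\supsetneq L$, so $f$ is good there. By compactness, all requirements hold with $\kappa_L=0$ on a symmetric conical neighbourhood $N$ of $U_L\setminus\{0\}$.

Fix a pair of components $\pm Q$. Since $s+\kappa_L$ is even, positivity of the left sides of \eqref{eq:need} on $Q$ and $-Q$ amounts to inequalities $a_i<s+\kappa_L<b_j$ on $Q$, with linear forms $a_i$ and $b_j$. Each $b_j-a_i$ is positive on $Q\cap N$, and hence non-negative on $\partial Q$. We claim that it is positive on $Q$. If $Q$ is a half-space, the form vanishes on $\partial Q$ and the claim is clear. Otherwise $Q\subseteq\conv(\partial Q)$, so the form is non-negative on the open set $Q$, and it is not zero.

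Thus there is a continuous homogeneous $s'$ on $Q$ lying strictly above all $a_i$ and strictly below all $b_j$. Choose a continuous $\theta:Q\to[0,1]$, homogeneous of degree zero, equal to $1$ outside $N$ and to $0$ near $\partial Q\setminus\{0\}$. Then $s+\theta(s'-s)$ satisfies the same strict inequalities. They persist when $\theta(s'-s)$ is replaced by a close smooth homogeneous approximation $\kappa_L$ which also vanishes near $\partial Q\setminus\{0\}$. Extend $\kappa_L$ evenly to $-Q$. Now \eqref{eq:need} holds near $U_L\setminus\{0\}$, and by compactness it holds everywhere with a smaller $\delta$.

The last flat $L=\bigcap\B$ has $0\in L^\circ$, so the proof is complete.
\end{proof}

\section{Other direction of Theorem \ref{thm:main}}

Given a wall model, we construct a function to which Theorem \ref{thm:walls} applies. We first match the signs on the walls and then the slopes across them. Afterwards we bound the number of nodes.

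\subsection{A functional equation}

Let $H$ be a plane and let $X$ be its dual space. Fix pairwise independent vectors $p_1,\dots,p_r\in H$, non-zero vectors $v_i\perp p_i$ in $H$, and integers $m_i\ge0$. Let $\E$ be the span of the functions $|\ell|$, $\ell\in X$. Let $W\subseteq\E$ be the span of the alternating sums
\begin{equation}\label{eq:alt}
\sum_{S\subseteq\{1,\dots,m\}}(-1)^{|S|}\Bigl|\ell+\sum_{j\in S}\xi_j\Bigr|,\qquad m=m_1+\dots+m_r,
\end{equation}
in which $\ell\in X$, and the list $\xi_1,\dots,\xi_m$ consists of $m_i$ forms vanishing at $p_i$ for each $i$. Absolute values of non-zero, non-proportional forms are linearly independent. So a linear functional on $\E$ is the same thing as a function $F:X\to\R$ with $F(t\ell)=|t|F(\ell)$, where $F(\ell)$ is the value of the functional at $|\ell|$.

\begin{lemma}\label{lem:functional}
If $F$ annihilates $W$ and is continuous on a non-empty open subset of $X$, then $F$ is a linear combination of the functionals $w\mapsto M_{p_i,k}w(v_i)$ with $0\le k<m_i$.
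\end{lemma}

\begin{proof}
Discard the indices with $m_i=0$. If none remain, then $W=\E$ and $F=0$.

\textit{Step 1: splitting $F$.} Extend $F$ linearly to the group algebra $\Lambda=\R[X]$, whose basis elements we write as $[\ell]$. Let $I_i$ be the ideal generated by the elements $1-[\xi]$ with $\xi(p_i)=0$. The hypothesis says that $F$ vanishes on $\prod_iI_i^{m_i}$. We show that $F=\sum_iF_i$, where $F_i$ vanishes on $I_i^{m_i}$ and $F_i(t\ell)=|t|F_i(\ell)$. By induction, it suffices to split off $F_1$ when $r\geq 2$.

Put $\fa=I_1^{m_1}$ and $\fb=\prod_{i>1}I_i^{m_i}$. For $i>1$, the sum $I_1+I_i$ is the augmentation ideal $\fm$. Hence $\fm^N\subseteq\fa+\fb$ for some $N$. The ring endomorphisms $\psi_t:[\ell]\mapsto[t\ell]$ preserve $\fa$ and $\fb$, and $F\psi_t=|t|F$. For $K\ge1$ write $(2-z-z^{-1})^K=\sum_j a_jz^j$. By \eqref{eq:transform}, $\sum_j a_j|j|<0$, so we can define
$$S_K=\Bigl(\sum_j a_j|j|\Bigr)^{-1}\sum_j a_j\psi_j .$$
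Then $FS_K=F$, and $S_K[\ell]$ is a scalar multiple of $(1-[\ell])^K(1-[-\ell])^K$.

We claim that $F$ vanishes on $\fa\cap\fb$. An element $x\in\fa\cap\fb$ lies in the group algebra $\Lambda_0$ of a finitely generated subgroup, which is a Noetherian ring. Let $\fm_0$ be its augmentation ideal and let $\fc=\fa\cap\fb\cap\Lambda_0$. The Artin--Rees lemma \cite[Chapter 10]{AM} gives $\fm_0^K\cap\fc\subseteq\fm_0^N\fc$ for large $K$. Therefore
$$S_Kx\in\fm_0^K\cap\fc\subseteq(\fa+\fb)(\fa\cap\fb)\subseteq\fa\fb,$$
and $F(x)=F(S_Kx)=0$.

For any $x\in\Lambda$, write $S_Nx=x'+x''$ with $x'\in\fa$ and $x''\in\fb$, and put $F_1(x)=F(x'')$. By the claim, this is a well defined linear functional. It vanishes on $\fa$, agrees with $F$ on $\fb$, and satisfies $F_1\psi_t=|t|F_1$, as required.

\textit{Step 2: identifying $F_i$.} Use the coordinates $a=\ell(p_i)$, $y=\ell(v_i)$ on $X$, and write $\Delta$ for forward differences. All differences of $F_i$ of order $m_i$ in $y$ vanish. As $|y|$ is not a polynomial on $\mathbb Z$, this forces $F_i(0,y)=|y|F_i(0,1)$ to be zero. For $a\ne0$ we have $F_i(a,y)=|a|A(y/a)$, where $A=F_i(1,\cdot)$. By the solution of Fr\'echet's equation \cite[Section 15.9]{Kuc}, a function on $\R$ whose differences of order $m_i$ vanish has the form $A=\sum_{k<m_i}A_k$, where $A_k$ is the diagonal of a symmetric $k$-additive map and $A_0$ is constant. In particular, $A_k(\rho y)=\rho^kA_k(y)$ for rational $\rho$, and $\Delta_z^kA_k=k!A_k(z)$. In view of \eqref{eq:moment}, we must show that $A_k$ is a multiple of $y^k$.

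Let $k\ge1$, and suppose that this is known for all larger indices. Put $\varphi(a)=aA_k(1/a)$ for $a>0$, so that $\varphi(\rho a)=\rho^{1-k}\varphi(a)$ for rational $\rho>0$. We need $a^{k-1}\varphi(a)$ to be constant.

For $j\ne i$ choose $\zeta_j\in X$ with $\zeta_j(p_j)=0$ and $\zeta_j(p_i)=1$. The operator $D_t=\prod_{j\ne i}\Delta_{t\zeta_j}^{m_j}$ has order $q=m-m_i$ and kills every $F_j$ with $j\ne i$. Thus $D_tF_i(\ell)=D_tF(\ell)$ is jointly continuous for small $t$ and for $\ell$ in an open set, on which we may assume $a>0$. Subtract from $F_i$ its terms of index larger than $k$, which are continuous for $a>0$, and apply $\Delta^k_{(0,z)}$ for a small rational $z>0$. This shows that
$$\Phi(a,t)=\Delta_t^q\varphi(a)$$
is continuous near $(a_0,0)$, for some $a_0>0$.

Suppose that $k\ge2$ or $q=0$. For a small rational $\rho>0$, we have $\Phi(a,\rho a)=c\,\varphi(a)$, where $c$ is the value of $\Delta^q_\rho x^{1-k}$ at $x=1$. The $q$-th derivative of $x^{1-k}$ has no positive zero, so $c\ne0$. Hence $a^{k-1}\varphi(a)$ is continuous on an interval and invariant under positive rational scaling, so it is constant.

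Suppose finally that $k=1$ and $q\ge1$. Then $\Phi(a,t)=0$ when $t/a$ is rational, so $\Phi=0$ near $(a_0,0)$. By rational scaling, there is $\delta>0$ with $\Phi(a,t)=0$ whenever $0<t<\delta a$. Fix $a,a'>0$. The function $\rho\mapsto\varphi(a+\rho a')$ is then a polynomial on every sufficiently fine grid $\frac1K\mathbb Z_{\ge0}$, and hence a single polynomial $P$ on $\mathbb Q_{\ge0}$. Likewise $\varphi(a'+\rho a)=\tilde P(\rho)$ for a polynomial $\tilde P$. Scaling gives $P(\rho)=\tilde P(1/\rho)$, so the two are the same constant. Thus $\varphi(a)=\varphi(a')$.
\end{proof}

\begin{lemma}\label{lem:onewall}
Let $J\subseteq H$ be a closed sector of angle in $(0,\pi)$ containing no $\pm p_i$. Let $w\in\E$ satisfy $M_{p_i,k}w(v_i)=0$ for all $i$ and $k<m_i$. For every $\varepsilon>0$ there is $w'\in\E$, supported in $J\cup-J$, such that $w+w'\in W$, $|w'(x)|\le\varepsilon\|x\|$, and $M_{p_i,k}w'(v_i)=0$ for all $i$ and $k\le n$.
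\end{lemma}

\begin{proof}
Let $\E_J\subseteq\E$ consist of the functions supported in $J\cup-J$, with the supremum norm on the unit circle. Integration by parts shows that the moments are continuous on $\E_J$. So the subspace $\E'$ on which all moments with $k\le n$ vanish is closed and of finite codimension.

Suppose that the conclusion fails. Then either $w\notin W+\E'$, or the seminorm $x\mapsto\inf\{\|w'\|:w'\in\E',\ x+w'\in W\}$ on $W+\E'$ is positive at $w$. By linear algebra in the first case and the Hahn--Banach theorem in the second, there is a linear functional $F$ on $\E$ which annihilates $W$, is continuous on $\E'$, and has $F(w)\ne0$. It is then continuous on $\E_J$.

Choose forms $\ell,\ell'$ vanishing on the two boundary rays of $J$, with opposite signs inside $J$. The functions
$$(1-\theta)|\ell|+\theta|\ell'|-|(1-\theta)\ell+\theta\ell'|,\qquad0\le\theta\le1,$$
form a continuous path in $\E_J$. Hence $F$, as a function on $X$, is continuous on the segment $[\ell,\ell']$, and so on the open cone spanned by it. Lemma \ref{lem:functional} now gives $F(w)=0$, a contradiction.
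\end{proof}

\subsection{Constructing the values on the walls}

\begin{prop}\label{prop:trace}
Given a wall model, there is a homogeneous hinge function $g$ with odd part $e_0$ such that $\sgn g=\sgn u$ on $U$, and $g|_U=u$ near every vertex.
\end{prop}

\begin{proof}
By (b), the function $s=u-e_0$ is even. We first note that $M_{p,k}s=M_{p,k}u$ is the restriction of a homogeneous polynomial of degree $k$ for \textit{every} $k\ge0$. For $k\le1$, integration by parts and (b) give
$$M_{p,0}u=u(p)+u(-p),\qquad M_{p,1}u=2(e_0-e_p).$$
If $p$ lies on $m$ walls, the range $2\le k\le m-2$ is condition (c). For $k\ge m-1$, formula \eqref{eq:moment} shows that the moment is a monomial of degree $k$ on each of $m$ lines in $p^\perp$, and we can interpolate.

Call a wall \textit{rigid} if $u(x)u(-x)=0$ everywhere on it. On such a wall $s^2=e_0^2$. So either $e_0$ and $s$ both vanish on it, or $s=\pm|e_0|$ with a sign determined by the wall. If at most one sign occurs, then one of $\pm|e_0|$ agrees with $s$ on all rigid walls. Suppose that both signs occur. Two walls of opposite sign meet inside $\ker e_0$, and each signed wall meets $\ker e_0$ in just one line. Hence all rigid walls contain a common line $L\subseteq\ker e_0$. The values of $s$ on them extend to an even piecewise linear homogeneous function on the plane $\R^3/L$. In both cases, some even homogeneous hinge function $f$ agrees with $s$ on all rigid walls.

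We add the other walls one at a time. We maintain the property that on each treated wall, $f-s$ vanishes near the vertices, its moments of order at most $n$ vanish at every vertex, and $\sgn(e_0+f)=\sgn u$.

Let $H$ be the next wall, with vertices $\pm p_1,\dots,\pm p_r$, and let $m_i$ be the number of treated walls through $p_i$. For $k<m_i$, the moment $M_{p_i,k}(s-f)$ is given by a binary form of degree $k$ which vanishes on $m_i$ lines, so it is zero. Since $H$ is not rigid, it contains a closed sector $J$, free of vertices, with $u(x)u(-x)\ne0$ on $J\setminus\{0\}$. Apply Lemma \ref{lem:onewall} to $w=(s-f)|_H$, with $\varepsilon$ so small that $\sgn(u+w')=\sgn u$ on $H$.

In a sum \eqref{eq:alt}, the forms $\xi_j$ can be extended to multiples of the forms $\lambda_{H'}$, one for each treated wall $H'$. Extend $\ell$ arbitrarily to $\R^3$. The extended sum vanishes on every treated wall, because its terms cancel there in pairs. Therefore $w+w'$ extends to an even homogeneous hinge function which vanishes on the treated walls, and adding it to $f$ completes the step. At the end, put $g=e_0+f$.
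\end{proof}

\subsection{Constructing the slopes across the walls}

Let $g$ be given by Proposition \ref{prop:trace}, and use Lemma \ref{lem:cutoff} with $\B=\A$. For a wall $H$, let $\nu$ be the unit normal with $\lambda_H(\nu)=1$. We construct $k\in\K$ such that, off finitely many rays, the one-sided derivatives of $g+k$ on each arc $\gamma\subseteq H$ in the directions $\pm\nu$ are
\begin{equation}\label{eq:slopes}
c_H\pm e_\gamma(\nu).
\end{equation}
The corrections used for $H$ will vanish near the edges of all other walls, so we can treat each wall separately.

First add a multiple of $|\lambda_H|\chi_H$. By (ii), this lets us change the coefficient of $|\lambda_H|$ to $c_H$ near the edges of $H$. It remains to add a function whose normal derivative along $H$ is
$$a(x)=(e_\gamma-e^g_x)(\nu),\qquad x\in\gamma .$$
This is a step function on the unit circle of $H$, and it is odd by (b). At a vertex $p$ we have $e_p^g=e_p$, because $g|_U=u$ near $p$ and so the two forms agree on two different walls. By (b) and \eqref{eq:balance}, the two one-sided limits of $a$ at a vertex therefore have sum zero.

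Suppose that $a$ jumps at $\pm x$, and let $L=\R x$. Choose a smooth odd function $\theta$ on $(\R^3/L)\setminus\{0\}$, homogeneous of degree zero, equal to $1$ and $-1$ near the two halves of $H$, and zero near any other walls through $x$. Then $\lambda_H\theta\chi_L\in\K$, and its normal derivative along $H$ is $\theta\chi_L$. This derivative equals $1$ and $-1$ on the two sides of $x$ near $x$, is smooth away from $\pm x$, and by (i) vanishes near all vertices other than $\pm x$.

Subtracting multiples of these derivatives from $a$ removes all jumps. What remains is smooth, odd and zero near every vertex. Extend it to a smooth odd function $\psi$ on $\R^3\setminus\{0\}$, homogeneous of degree zero and vanishing near the other walls. Lemma \ref{lem:cutoff} with $L=\{0\}$ gives $\lambda_H\psi\in\K$, and this supplies the remaining derivative.

We can now prove realisability. Before making the construction, decrease all $c_H$ slightly. Then, on every arc on which $u$ vanishes identically, the slopes \eqref{eq:slopes} are positive into chambers of $C$ and strictly negative into chambers of $D$. These signs persist when $k$ is replaced by a hinge function $k'$ which vanishes on $U$ and is close to $k$ in Lipschitz constant. So $g+k'$ is correct near the points of these arcs, apart from finitely many rays. It has the same sign as $u$ on $U$, so by (d) it is correct on $U$, and near every point of an arc at which $u\ne0$. By Theorem \ref{thm:walls}, the pattern is realisable.

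\subsection{Bounding the number of nodes}

Take any wall model and put $s=u-e_0$. Cut each edge at the ray on which $e_0$ changes sign, if there is one. This gives $O(n^2)$ pieces, and we reduce the number of nodes on each pair of pieces $\pm\Gamma$ to $O(n)$. Parametrise $\Gamma\subseteq H$ by a segment $x(\tau)$, $0<\tau<1$.

Condition (d) implies $u\ge0$ on edges in $\overline C$ and $u\le0$ on edges in $\overline D$. Applied to $\Gamma$ and $-\Gamma$, this gives bounds $s_-\le s\le s_+$ on $\Gamma$, where each of $s_\pm$ is $e_0$, $-e_0$ or infinite. Either $s_-=s_+$ on $\Gamma$, or $s_-<s_+$ throughout. Where $s_-<s<s_+$, condition (d) holds on $\pm\Gamma$ for any extension of $u$ to forms $e_\gamma$, with $e_{-\gamma}=2e_0-e_\gamma$.

We may assume that $\Gamma$ has at least three arcs. Keep the first and the last, so that the balance at the vertices is unaffected, and let $I$ be the compact parameter interval between them. Suppose that we change $s$ by an even function $w$ supported on the sector given by $I$ and on its negative. For a vertex $p\in H$ on $m_p$ walls, write $x(\tau)=\alpha_p(\tau)v+\beta_p(\tau)p$. Integration by parts and the substitution $t=\beta_p/\alpha_p$ give
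$$M_{p,k}w(v)=\text{const}\cdot\int_Iw(x(\tau))\,\beta_p^{k-2}\alpha_p^{-k-1}\,d\tau\qquad(k\ge2).$$
Let $Q=\prod\alpha_p^{m_p-1}$, with one term for each pair of vertices $\pm p\in H$. This is a product of $n-1$ affine functions, none of which vanishes on $I$. Condition (c) is therefore preserved if we preserve the $n$ integrals
\begin{equation}\label{eq:integrals}
\int_Is(x(\tau))\,\frac{\tau^j}{Q(\tau)}\,d\tau,\qquad0\le j<n .
\end{equation}

If $s=s_-$ on $I$ or $s=s_+$ on $I$, then $u$ is linear there. We merge the arcs in $I$, keep the form $e_\gamma$ of one of them, and are done. Otherwise $s_-<s<s_+$ on some compact subinterval. Move $s$ slightly towards a piecewise linear function which has the same values at the ends of $I$ and lies strictly between the bounds inside $I$. Then restore \eqref{eq:integrals} by a small piecewise linear change on the subinterval, on which the weights are linearly independent. Now $s_-<s<s_+$ in the interior of $I$.

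Keep a short linear piece at each end of $I$. On the remaining interval, $s$ lies between two affine functions $s'_-$ and $s'_+$, with $s_-<s'_-$ and $s'_+<s_+$. Vary the values of $s$ at its breakpoints inside this interval, keeping them between $s'_-$ and $s'_+$ and keeping \eqref{eq:integrals} fixed, so as to maximise $\int s\,\tau^n/Q$. By linear programming duality, a maximiser also maximises $\int sP/Q$ subject to the bounds alone, for some monic polynomial $P$ of degree $n$. If $P$ has no root strictly between the two neighbours of a breakpoint, then the value at that breakpoint is $s'_+$ or $s'_-$ according to the sign of $P/Q$. This applies to all but $2n$ breakpoints, and between the exceptions the maximiser follows a single affine function. So only $O(n)$ nodes remain.

For algebraic input, the existence of a wall model with a given bound on the number of nodes is a first-order sentence over the ordered field $\R$. It is decidable by Tarski's theorem \cite{Tar}. This completes the proof of Theorem \ref{thm:main}.

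\section{Cones with walls in general position}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
We may assume $C\ne\R^3$. If a homogeneous $h$ has positivity set $C$, then its odd part vanishes on $G_C$ and is positive on $R_C$, as observed in \cite{STW}. Conversely, let $e$ be such a form. Take the given planes as walls, adding generic ones if there are fewer than three. We construct a wall model with $e_0=e$. Condition (c) is empty. We describe the model through the functions $s=e_\gamma+c_H|\lambda_H|-e$, making all choices evenly under $x\mapsto-x$. Note that a point lies in $C$ if and only if all chambers adjacent to it do.

Give a chamber $K$ the \textit{level} $1$, $0$ or $-1$ according as both, one or neither of $\pm K$ lie in $C$. On a chamber of level $0$, the form $e$ has no zero, and it is positive on whichever of $\pm K$ lies in $C$. Call a value $s$ \textit{admissible} for the level $1$, $0$ or $-1$ if
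$$s>|e|,\qquad|s|<|e|,\qquad\text{or}\qquad s<-|e|,$$
respectively. Admissible values make $e+s$ correct. A point adjacent to both levels $1$ and $-1$ lies in $G_C$, so $e$ vanishes there. An edge on which $e$ vanishes identically cannot separate the levels $0$ and $1$, since it or its negative would lie in $R_C$.

Call an edge with adjacent levels $l,l'$ \textit{tight} if $l\ne l'$, or if $l=l'=0$ and $e$ vanishes on it. On a tight edge put $s=(l+l')|e|$. The other edges will carry admissible values, and there the slope across the wall is unrestricted. If $e\ne0$ and $E=\ker e$ is a wall, put $c_E|\lambda_E|=-|e|/2$. For all other walls put $c_H=0$. Across a tight edge outside $E$, admissibility on both sides just means that $s-(l+l')|e|$ increases strictly towards the higher level. Across a tight edge in $E$, with level $l_\pm$ on the side $\pm e>0$, we use
\begin{equation}\label{eq:equator}
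s=(l_+-l_-)e-|e|/2 .
\end{equation}
This is admissible on both sides in each of the possible cases $\{l_+,l_-\}=\{0\}$, $\{0,-1\}$, $\{1,-1\}$.

It suffices to choose the data near each vertex $p$. Indeed, admissible values at the two ends of a non-tight edge can be joined by an admissible piecewise linear function, and the slope across a wall may jump at nodes which are not vertices. Choose coordinates $x,y$ on $\R^3/\R p$ in which the two walls are the axes, and let $l_1,\dots,l_4$ be the levels of the four quadrants in the usual order. Condition (b) gives one equation for each wall: the slopes across its two arcs must have the same sum as the slopes, in the same direction, along the two arcs of the other wall. For a wall other than $E$ this can be solved whatever the latter sum is, unless both of its arcs are tight with the higher level on the same side. Call such a wall \textit{critical}.

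\begin{description}
\item[Case 0.] Only one level $l$ occurs, and $l\neq0$ or $e(p)\ne0$. Take an admissible value at $p$ and extend linearly. We exclude this case from now on.

\item[Case 1: $e(p)\ne0$ or $e=0$.] Exactly two levels $l<l'$ occur, and $|e|$ is linear near $p$. Let $s-(l+l')|e|$ vanish at $p$, be positive on the non-tight arcs of level $l'$, and be negative on those of level $l$. If a wall is critical, this function increases along both arcs of the other wall in the direction of the higher level. So the equation can be solved.

\item[Case 2: $e(p)=0$, $e\ne0$, and $E$ is not a wall.] We may assume $e=x+y$, so that $l_2,l_4\ne0$. Put $s=(l+l')|e|$ on each of the four arcs, where $l,l'$ are its adjacent levels. If a wall is critical, then $l_1=l_3=0$. In that case one of the hinge functions $\pm(x-y)$, $\pm|x-y|$ has these values and is admissible on all four quadrants, and we use its slopes.

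\item[Case 3: $e(p)=0$ and $E$ is a wall.] We may assume $e=y$. Put $s(p)=0$, $s(0,1)=l_1+l_2$ and $s(0,-1)=l_3+l_4$. On a non-tight arc of $E$, let $s(\pm1,0)$ be its level. Use \eqref{eq:equator} for the slopes across both arcs of $E$. The equation for $E$ is then the identity $(l_1-l_4)+(l_2-l_3)=s(0,1)-s(0,-1)$. Suppose that the other wall is critical, say $l_1=l_2+1$ and $l_4=l_3+1$. Then $l_1,l_4\in\{0,1\}$, which forces $l_1=l_4$. For either value we get $s(1,0)-s(-1,0)=1>0$, so its equation can be solved as well.
\end{description}

It remains to check that $u$ is correct at $\pm q$, when $q$ lies on a tight edge or is a vertex in Cases 1--3. The points $\pm q$ are not both in $C$. If $e(q)=0$, then neither is, and $u(\pm q)=0$. Otherwise we may assume $e(q)>0$, so that $-q\notin C$. If the adjacent levels are $0$ and $1$, then $q\in C$, $u(q)=2e(q)$ and $u(-q)=0$. If they are $-1$ and $0$, then $q\notin C$, $u(q)=0$ and $u(-q)=-2e(q)$. We have thus obtained a wall model, and $C$ is a positivity set by Theorem \ref{thm:main}.
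\end{proof}

\end{document}
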